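\documentclass[a4paper,onecolumn,pre,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Range of validity of the doubling law for the average optimal cost\\
of bipartite traveling-salesman and 2-factor problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take $N$ red and $N$ blue independent uniform points in $[0,1]^d$, and weight each red--blue edge by the $p$-th power of its length. Capelli, Caracciolo, Di Gioacchino and Malatesta found that for $d=2$ and $p\ge1$ the average optimal costs of the traveling-salesman and 2-factor problems are, for large $N$, twice that of the assignment problem. We determine how far this law extends: for $p>0$, it holds if and only if $d\le2$ and $p\ge d/2$. In particular it fails in every dimension $d\ge3$, for every exponent. For $p\le d/4$ we also find the size of the failure. Both cost ratios then lie asymptotically between
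\[
2+c\,\frac pd\qquad\text{and}\qquad 2+4\,\frac pd ,
\]
where $c>0$ is an absolute constant. The lower bounds come from counting the leaves of a random spanning tree attached to the assignment problem.
\end{abstract}
\maketitle

\section{Introduction}

A salesman has to visit $N$ red and $N$ blue cities, changing color at every step, and pays $|x-y|^p$ for a step from $x$ to $y$. His cheapest tour is hard to find, whereas the cheapest assignment of red to blue cities takes polynomial time. Yet the two problems are related. A tour is a 2-factor, that is, a covering by disjoint loops, and a bipartite 2-factor splits into two assignments. Let the cities be independent and uniform in $[0,1]^d$, and let $H_N$, $F_N$ and $A_N$ be the average optimal costs of the traveling-salesman problem (TSP), the 2-factor and the assignment. Then
\begin{equation}\label{chain}
H_N\ \ge\ F_N\ \ge\ 2A_N .
\end{equation}
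We say that the \emph{doubling law} holds if $H_N/A_N\to2$.

Three groups of results bear on this law.
\begin{itemize}
\item[i)] It holds on the line for $p>1$, where the optimal tour is explicit~\cite{line}. Capelli, Caracciolo, Di Gioacchino and Malatesta~\cite{source} extended it to the plane. They observed that the edges of a planar assignment are much longer than the spacing of the points~\cite{AKT}, so that every edge can be paired with a nearby one of almost the same cost. For $p=2$, the asymptotics of $A_N$~\cite{AST} then gives $H_N\sim\pi^{-1}\log N$; a proof for general planar domains is in~\cite{AGT}. It was also pointed out in~\cite{source} that the construction breaks down for $d\ge3$. This does not exclude that some other tour achieves the factor $2$.

\item[ii)] For $d\ge3$, and for $p<d/2$, all three costs are of order $N^{1-p/d}$. The rescaled assignment cost converges~\cite{BB,GT1}. So does the rescaled TSP cost if $p<d/2$~\cite{BB}, or if $d\ge3$ and $1\le p<d$~\cite{GT2}. Concentration is known in a wider range of exponents~\cite{DMT}. As far as we know, no lower bound on the limiting ratio better than~\eqref{chain} has been published.

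\item[iii)] For points of a single color and $p=1$, Frieze and Pegden~\cite{FP} separated the limit constant of the TSP from those of the 2-factor and of the doubled matching. They use rare local configurations, in the setting of subadditive Euclidean functionals. Bipartite problems fall outside that setting~\cite{BB}.
\end{itemize}

We show that the doubling law holds only where the construction of~\cite{source} proves it.

\begin{theorem}\label{T1}
Let $d\ge1$ and $p>0$. If $d\ge3$ or $p<d/2$, then
\[
\liminf_{N\to\infty}\frac{F_N}{A_N}>2 .
\]
In the remaining cases, $d\le2$ and $p\ge d/2$, both $F_N/A_N$ and $H_N/A_N$ tend to $2$.
\end{theorem}

Thus in the plane the convexity assumption $p\ge1$ cannot be relaxed, while on the line the threshold is $p=1/2$. The second assertion is essentially the argument of~\cite{source}, and the new part is the first. Its proof is uniform enough to give the correct order of the excess.

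\begin{theorem}\label{T2}
There is an absolute constant $c>0$ such that, for all $d\ge1$ and $0<p\le d/4$,
\[
2+c\,\frac pd\ \le\ \liminf_{N\to\infty}\frac{F_N}{A_N}\ \le\ \limsup_{N\to\infty}\frac{H_N}{A_N}\ \le\ \frac{2}{2^{1-p/d}-1}\ \le\ 2+4\,\frac pd .
\]
\end{theorem}

For fixed $p$, the factor $2$ is therefore recovered as $d\to\infty$, with an error of exact order $1/d$.

For the lower bounds we measure a 2-factor with the reduced weights of the assignment problem, as Aldous did for near-optimal matchings in the mean-field model~\cite{Aldous}. With one more blue point than red points, the edges of zero reduced weight form the spanning tree studied by Caracciolo, Sicuro and Sportiello~\cite{CSS}. A 2-factor has to pay at each leaf of this tree. We identify the tree as the random spanning tree of an electrical network, whose resistances are controlled by the decrease of $A_N/N$ with $N$. A tree with few leaves would look locally like a line, and would force these resistances to be too large.

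Section~\ref{model} fixes the notation and lists the results we quote. Section~\ref{upper} contains the upper bounds. The network is built in Section~\ref{network}, and the leaves are counted in Section~\ref{leaves}. Section~\ref{lower} completes the proofs.

\section{The model}\label{model}

The red points $r_1,\dots,r_N$ and the blue points $b_1,\dots,b_N$ are independent and uniform in $[0,1]^d$. The edge $(i,j)$ of the complete bipartite graph has weight $|r_i-b_j|^p$, where $|\cdot|$ is the Euclidean norm. An assignment is a spanning subgraph with all degrees equal to one. A 2-factor has all degrees equal to two, with no repeated edge, and a tour is a connected 2-factor. The cost of a subgraph is the sum of its weights. We write
\[
s=p/d,\qquad a_N=A_N/N,\qquad \omega=\text{volume of the unit ball of }\R^d .
\]
If $d\ge3$ or $p<d/2$, the limit
\begin{equation}\label{beta}
\beta=\beta(d,p)=\lim_{N\to\infty}(\omega N)^s a_N
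\end{equation}
exists and lies in $(0,\infty)$. This is proved in~\cite{BB} for $p<d/2$, and in~\cite{GT1} for $d\ge3$ and $p\ge1$. For $d=2$ and $p=1$, $A_N$ is of order $\sqrt{N\log N}$~\cite{AKT}.

We shall need the monotonicity property
\begin{equation}\label{mono}
F_n/n\le F_N/N\qquad (n\ge N\ge2).
\end{equation}
To see it, fix an instance of size $n$ and keep $N$ random points of each color. Let $x_{ij}$ be the probability that $(i,j)$ belongs to the optimal 2-factor of the points kept. The matrix $(n/N)x$ has entries in $[0,1]$, and its row and column sums equal $2$. By total unimodularity it is a convex combination of 2-factors. Taking averages gives~\eqref{mono}.

Finally, a \emph{network} is a finite complete graph with conductances $\kappa_{jk}=\kappa_{kj}>0$. We put $\kappa_j=\sum_{k\ne j}\kappa_{jk}$ and denote the effective resistance by $R_{jk}$. The \emph{random spanning tree} $T$ has law $\tau^{-1}\prod_{e\in T}\kappa_e$. We use the following classical facts~\cite{LP}. The normalization $\tau$ is the determinant of the Laplacian with the row and column of one vertex removed. By Dirichlet's principle, $1/R_{jk}$ is the least energy $\sum_{l<m}\kappa_{lm}(\phi_l-\phi_m)^2$ of a function with $\phi_j=1$ and $\phi_k=0$. The events $\{e\in T\}$ are pairwise negatively correlated, and
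\begin{equation}\label{kirch}
\PP(jk\in T)=\kappa_{jk}R_{jk}\ge\kappa_{jk}/\kappa_j .
\end{equation}

\section{Upper bounds}\label{upper}

\subsection{Following a monopartite tour}

We begin with the construction of~\cite{source}. A Hilbert curve, run forward and then backward, is a measure-preserving map from the circle $\R/\mathbb Z$ onto $[0,1]^d$, and is H\"older of exponent $1/d$. For $d=1$ we use the segment itself. Realize the blue points as images of uniform points of the circle, and number them in cyclic order. The spacings on the circle have $s$-th moment $O(N^{-s})$, so $\E\sum_i|b_i-b_{i+1}|^p=O(N^{1-s})$.

Let $r_i$ be the partner of $b_i$ in the optimal assignment, and consider the tour $b_1r_1b_2r_2\cdots$. Since $(x+y)^p\le(1+\varepsilon)x^p+C_{\varepsilon,p}\,y^p$, we obtain
\[
H_N\le(2+\varepsilon)A_N+C_{\varepsilon,d,p}\,N^{1-s}
\]
for every $\varepsilon>0$. Hence the doubling law holds whenever $A_N/N^{1-s}\to\infty$. By Jensen's inequality $a_N^{1/p}$ is nondecreasing in $p$. For $d\le2$ it is therefore enough to check this divergence at $p=d/2$. For $d=2$ it is the result of~\cite{AKT}.

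For $d=1$ and $p=1/2$ we use the Faber--Schauder functions $\Lambda_I(x)=|I|^{-1/2}\operatorname{dist}(x,\R\setminus I)$, where $I$ runs over the dyadic intervals of the first $L$ generations. For any choice of signs, $\phi=\sum_I\pm\Lambda_I$ satisfies
\[
|\phi(x)-\phi(y)|\le\sum_{k\ge0}\min\{2^{k/2}|x-y|,\,2^{-k/2}\}\le C|x-y|^{1/2},
\]
with $C$ independent of $L$. Choosing the best signs gives
\[
C A_N\ge\sum_I\E\Big|\sum_i\big(\Lambda_I(r_i)-\Lambda_I(b_i)\big)\Big| .
\]
We have $\Var\Lambda_I(r_1)\ge|I|^2/48$. By the central limit theorem, each generation contributes at least a fixed positive multiple of $\sqrt N$ as $N\to\infty$. Since $L$ is arbitrary, $A_N/\sqrt N\to\infty$. This proves the second assertion of Theorem~\ref{T1}.

\subsection{Merging paths by assignments}

For Theorem~\ref{T2} we use a different tour, built from assignments only. Start with $N$ oriented paths, each consisting of a single blue point. When there are $m\ge2$ paths, put $k=\lfloor m/2\rfloor$ and choose uniformly at random two disjoint families $P$ and $Q$ of $k$ paths each. Take the next $k$ unused red points. Assign them optimally to the last vertices of the paths in $P$, and also, optimally, to the first vertices of the paths in $Q$. Each of these red points joins a path of $P$ to a path of $Q$, and $m-k$ paths remain. When one path is left, one red point is unused, and it closes the tour.

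After a step, the first vertices are those of the old paths outside $Q$. They form a uniformly random subset, of prescribed size, of the previous first vertices. By induction the set of first vertices is always distributed as a sample of independent uniform points. The same holds for the set of last vertices. The two sets depend on each other, but both are independent of the unused red points. Each of the two assignments of a step therefore has average cost $A_k$, and
\[
H_N\le2A_1+2\sum_{l\ge1}A_{k_l},
\]
where $k_l$ is the value of $k$ at step $l$. After the last step we set $k_l=0$ and $A_0=0$.

We have $k_l\le2^{1-l}N$ and $k_l/N\to2^{-l}$. If~\eqref{beta} holds and $s<1$, dominated convergence gives
\[
\limsup_{N\to\infty}\frac{H_N}{A_N}\le2\sum_{l\ge1}2^{-l(1-s)}=\frac2{2^{1-s}-1}.
\]
The right side is convex in $s$, equals $2$ at $s=0$, and is less than $3$ at $s=1/4$. This proves the upper bounds in Theorem~\ref{T2}.

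\section{An electrical network}\label{network}

No geometry is used in this section. Let $X$ be an $n\times n$ weight matrix, $n\ge3$, with independent and identically distributed rows. We assume that a row is a bounded random vector plus an independent, nondegenerate Gaussian vector. Its density $f$ is then smooth and positive, with Gaussian decay. Almost surely no alternating sum of entries along a cycle vanishes, so optimal assignments are unique.

Let $C_\ast$ be the optimal assignment cost of $X$. Let $C_j$ and $G_j$ be the optimal assignment and 2-factor costs after row $n$ and column $j$ have been deleted.

A \emph{potential} is a vector $v\in\R^n$ modulo constants. We write $\dd v$ for Lebesgue measure in $n-1$ coordinates when the remaining one is set to zero; it does not matter which one. A row $y\in\R^n$ \emph{selects}, at $v$, the columns $j$ that minimize $y_j-v_j$. Let $W_j(v)$ be the probability that a random row selects $j$. For $j\ne k$ define the density of ties
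\begin{equation}\label{kappa}
\kappa_{jk}(v)=\int f(y)\,\one\{y_j-v_j\le y_l-v_l\ \text{for all }l\}\Big|_{y_k=y_j+v_k-v_j}\ \prod_{l\ne k}\dd y_l .
\end{equation}
These numbers are symmetric, positive and continuous in $v$. They define a network on the columns, with normalization $\tau(v)$. Differentiation gives $\partial W_j/\partial v_k=-\kappa_{jk}$ and $\partial W_j/\partial v_j=\kappa_j$. So the Jacobian matrix of $W$ is the Laplacian of the network.

The map $W$ is the gradient of $\Psi(v)=\E\max_j(v_j-X_{1j})$. Modulo constants, $\Psi$ has a positive definite Hessian. It differs from $\max_jv_j$ by a bounded amount, so $\Psi(v)-w\cdot v$ attains its minimum for every $w$ in the open probability simplex. Hence $W$ is a diffeomorphism onto that simplex, with Jacobian determinant $\tau(v)$.

The first lemma is a tool, for which we claim no priority. The tree in it is that of~\cite{CSS}. A change of variables to dual potentials, followed by the matrix-tree theorem, was used by Mordant~\cite{Mordant} for matrices with independent entries.

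\begin{lemma}\label{Ltree}
Almost surely there is a unique potential $v^*$ at which rows $1,\dots,n-1$ select pairs $e_1,\dots,e_{n-1}$ that form a spanning tree $T$ of the columns. The cost $C_j$ is attained by giving each row $i$ the endpoint of $e_i$ farther from $j$ in $T$, and $v_j^*+C_j$ does not depend on $j$.

The vector $W(v^*)$ is uniform on the simplex. Given $v^*$, the tree $T$ is the random spanning tree of the network $\kappa(v^*)$.
\end{lemma}

\begin{proof}
Give mass $n$ to each of the first $n-1$ rows and mass $n-1$ to each column. Take optimal primal and dual solutions of this transportation problem. The support of the primal solution is connected, because $n$ and $n-1$ are coprime. The edges of zero reduced weight contain this support and contain no cycle. So they form a spanning tree of the bipartite graph, with $2n-2$ edges. A row is heavier than a column, so every row has degree at least two, and hence exactly two. This proves existence.

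Let $v$ be any potential with the stated property, and put $u_i=\min_k(X_{ik}-v_k)$. The reduced weights $X_{ik}-u_i-v_k$ are nonnegative, and they vanish on the assignment described in the statement. That assignment is therefore optimal, and
\begin{equation}\label{dual}
C_j=\sum_{i<n}u_i+\sum_{k\ne j}v_k .
\end{equation}
So $v_j+C_j$ is constant, which also proves uniqueness.

Now fix a spanning tree with labeled edges $e_i=\{j_i,k_i\}$. Replace the $n-1$ variables $X_{ik_i}$ by $v$, through $X_{ik_i}=X_{ij_i}+v_{k_i}-v_{j_i}$. The reduced incidence matrix of a tree has determinant $\pm1$. Integrating over the other entries, we get
\begin{equation}\label{joint}
\PP(v^*\in\dd v,\ e_1,\dots,e_{n-1})=\prod_{i<n}\kappa_{e_i}(v)\,\dd v .
\end{equation}
This gives the conditional law of $T$. It also shows that $v^*$ has density $(n-1)!\,\tau(v)$, so $W(v^*)$ has constant density.
\end{proof}

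From now on $W$, $\kappa$ and $R$ are evaluated at $v^*$ unless an argument is shown. In the optimal assignment of the whole matrix, row $n$ receives the column that minimizes $X_{nj}+C_j$. This is the column it selects at $v^*$. Thus $W_j$ is the probability, given the other rows, that row $n$ is assigned to $j$.

\begin{lemma}\label{Lres}
We have $\displaystyle\ \E\sum_{j<k}W_jW_kR_{jk}=\sum_j\E C_j-(n-1)\,\E C_\ast$.
\end{lemma}

\begin{proof}
Condition on all coordinates of $W$ except $W_j$ and $W_k$. Then $t=W_j$ is uniform on $(0,m)$, where $m=W_j+W_k$. The Jacobian matrix of $W$ is the Laplacian, so $g(t)=v^*_j-v^*_k$ has derivative $R_{jk}>0$. The function $g$ is integrable, because $C_k-C_j$ is. By Tonelli's theorem,
\[
\int_0^mt(m-t)g'(t)\,\dd t=\iint_{0<t'<t<m}\big(g(t)-g(t')\big)\,\dd t'\,\dd t=\int_0^m(2t-m)g(t)\,\dd t .
\]
Therefore $\E\,W_jW_kR_{jk}=\E\,(W_j-W_k)(C_k-C_j)$. The sum over pairs equals $\sum_j\E C_j-n\,\E\sum_jW_jC_j$. Finally, $\E\sum_jW_jC_j$ is the average cost paid by the first $n-1$ rows in the optimal assignment of $X$. By exchangeability it equals $\frac{n-1}n\E C_\ast$.
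\end{proof}

\begin{lemma}\label{Lgap}
We have $\displaystyle\ \sum_k\E\,(G_k-2C_k)\ge(n-1)\,\E\sum_{j\text{ leaf of }T}\frac{W_j}{\kappa_j}$.
\end{lemma}

\begin{proof}
Let $j$ be a leaf, and $i$ the only row that selects it. Let $t_j>0$ be the smallest reduced weight in column $j$ among the other $n-2$ rows. Put $t_j=0$ if $j$ is not a leaf. By~\eqref{dual}, a 2-factor that avoids row $n$ and column $k$ costs $2C_k$ plus the sum of its reduced weights. It uses two different rows in each of its columns. Hence
\[
G_k-2C_k\ge\sum_{j\ne k}t_j ,
\]
and it remains to compute $\E t_j$.

Raise $v_j^*$ by $t\in(0,t_j)$ and call the result $v$. At $v$, row $i$ selects only $j$, and the other $n-2$ rows select the edges of a spanning tree of the other columns. Conversely, suppose that $v$ has this property. Lowering $v_j$ until row $i$ has a tie gives $v^*$, and the amount lowered lies in $(0,t_j)$. So $t_j$ is the length of the set of such $v$.

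Fix $i$ and the labeled tree on the other columns. Change variables as in~\eqref{joint} for the other $n-2$ rows, and replace $t$ by $v_j$. The Jacobian is again one, and row $i$ contributes $W_j(v)$. Summing over $i$ and over the labeled trees gives
\[
\E t_j=(n-1)!\int W_j(v)\,\tau_j(v)\,\dd v=\E\,\frac{W_j\tau_j}{\tau},
\]
where $\tau_j$ is the normalization for the network with $j$ removed. Since $\PP(j\text{ is a leaf}\mid v^*)=\kappa_j\tau_j/\tau$, the lemma follows.
\end{proof}

\section{Counting the leaves}\label{leaves}

The next lemma says that bounded conductances and bounded resistances force a positive density of leaves. It is a finite relative of the one-end theorems for spanning forests of transient graphs~\cite{BLPS,LP}.

\begin{lemma}\label{Lleaf}
Consider a sequence of random networks on $n\to\infty$ vertices, with random spanning trees $T$. Let $J$ and $K$ be uniform vertices, independent of each other and of everything else. If $\kappa_J$ and $R_{JK}$ are bounded in probability, then
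\[
\liminf\PP(J\text{ is a leaf of }T)>0 .
\]
\end{lemma}

\begin{proof}
Suppose that $\lambda=\PP(J\text{ is a leaf})\to0$ along a subsequence. Call a vertex \emph{$L$-regular} if all vertices within distance $L$ of it in $T$ have degree two. In a tree with $\ell$ leaves, the degrees different from two sum to at most $4\ell$. So at most $4(L+1)\ell$ vertices fail to be $L$-regular. For each fixed $L$, the vertex $J$ is therefore $L$-regular with probability tending to one.

\emph{The edges outside the tree conduct little.} Let $\kappa'_j$ be the total conductance of the edges at $j$ that are not in $T$. For the moment fix the network and the vertex $j$. Given $e=jk\notin T$, let $e'=ji$ be the first edge of the path from $j$ to $k$ in $T$. The map $(T,e)\mapsto(T+e-e',e')$ is an involution, and it preserves the weight $\PP(T)\kappa_e$. If $j$ is $1$-regular in $T$, then $i$ is a leaf of $T+e-e'$. Thus
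\[
\E\big[\kappa_j'\,;\ j\text{ is $1$-regular}\big]\le\sum_{i\ne j}\kappa_{ji}\,\PP(i\text{ is a leaf}).
\]
Divide by $\kappa_j$, sum over $j$, and use~\eqref{kirch}. With $m_i=\E\deg_T(i)$, we get
\[
\sum_j\E\big[\kappa_j'/\kappa_j\,;\ j\text{ is $1$-regular}\big]\le\sum_im_i\,\PP(i\text{ is a leaf}).
\]
Negative correlation gives $\Var\deg_T(i)\le m_i$. If $m_i>M\ge2$, Chebyshev's inequality then yields $\PP(i\text{ is a leaf})\le m_i/(m_i-1)^2\le4/M$. Also $\sum_im_i\le2n$. Averaging over the network, we find
\[
\E\big[\kappa_J'/\kappa_J\,;\ J\text{ is $1$-regular}\big]\le M\lambda+8/M
\]
for every $M\ge2$. Hence $\kappa'_J/\kappa_J\to0$ in probability, and so $\kappa_J'\to0$ in probability.

\emph{The resistance is large.} Choose $Q$ with $\PP(\kappa_J>Q)\le1/8$ along the whole sequence, and fix $L$. When $J$ is $L$-regular, let $S$ be the set of the $2L-1$ vertices at distance less than $L$ from $J$ in $T$. A given vertex belongs to $S$ for at most $2L-1$ regular values of $J$.

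This has two consequences. First, $\sum_{j\in S}\kappa'_j\to0$ in probability, by a union bound. Second, the mean number of $j\in S$ with $\kappa_j>Q$ is at most $L/4$. So with probability at least $1/2-o(1)$, the vertex $J$ is $L$-regular and this number is at most $L/2$. Each of the two tree paths of $L$ edges that leave $J$ then has series resistance at least $L/(2Q)$.

Let $\phi$ equal $1$ at $J$, vanish outside $S$, and be harmonic along each of these two paths. Its energy in the whole network is at most $4Q/L+\sum_{j\in S}\kappa_j'$. Moreover $K\notin S$ with probability tending to one. By Dirichlet's principle,
\[
\liminf\PP\big(R_{JK}\ge L/(5Q)\big)\ge1/2 .
\]
Since $L$ is arbitrary, $R_{JK}$ is not bounded in probability. This is a contradiction.
\end{proof}

\section{Lower bounds}\label{lower}

\subsection{A bound at finite size}

We return to the Euclidean model. The constants in the following statement do not depend on $d$ or $p$.

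\begin{proposition}
For every $B\ge1$ there are $c_B>0$ and $n_B$ with the following property. Let $n\ge n_B$ and $s\le B$, with $s\le1/2$ if $d=1$. Suppose that
\begin{equation}\label{hyp}
(\omega n)^sa_{n-1}\le1+Bs,\qquad(\omega n)^s\,n\,(a_{n-1}-a_n)\le Bs .
\end{equation}
Then
\[
\frac{F_{n-1}-2A_{n-1}}{n-1}\ge c_B\,s\,(\omega n)^{-s}.
\]
\end{proposition}

\begin{proof}
Take any sequence of triples $(d,p,n)$ that satisfy the assumptions, with $n\to\infty$. It suffices to show that
\[
\Gamma=\frac{(\omega n)^s}{s}\,\frac{F_{n-1}-2A_{n-1}}{n-1}
\]
has a positive lower limit along it.

Call $U(x,y)=n\omega|x-y|^d$ the \emph{rank} of the edge $xy$. For $n$ points of each color put
\[
X_{ij}=U(r_i,b_j)^s/s+\xi_{ij},
\]
where the $\xi_{ij}$ are independent centered Gaussians of standard deviation $n^{-3}$. Apart from the noise, these are the original weights multiplied by $(\omega n)^s/s$. The noise changes the cost of any subgraph by at most $\sum_{ij}|\xi_{ij}|$, whose mean is at most $1/n$.

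Given the blue points, Section~\ref{network} applies to $X$. Average Lemmas~\ref{Lres} and~\ref{Lgap} over the blue points, and use the second assumption in~\eqref{hyp}. For independent uniform columns $J$ and $K$ this gives
\begin{align}
\E\big[(nW_J)(nW_K)\,R_{JK}/n\big]&\le2B+o(1),\label{Rb}\\
\Gamma&\ge\E\Big[\frac{nW_J}{n\kappa_J}\,;\ J\text{ is a leaf}\Big]-o(1).\label{Gb}
\end{align}
Since $W$ is uniform on the simplex, $\PP(nW_J\le t)\le t$. So~\eqref{Rb} shows that $R_{JK}/n$ is bounded in probability.

We claim that $n\kappa_J$ is also bounded in probability. Granting this, Lemma~\ref{Lleaf} applies to the conductances $n\kappa_{jk}$, and $J$ is a leaf with probability bounded away from zero. Also $nW_J/(n\kappa_J)$ is bounded below outside an event of arbitrarily small probability. Then~\eqref{Gb} gives $\liminf\Gamma>0$. We prove the claim in three steps.

\emph{Step 1: a red point is close to both of its neighbors in the tree.} Let $U_1$ be the rank of the edge of row $1$ in the assignment that attains $C_n$. The first assumption in~\eqref{hyp} gives
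\[
\E\log U_1\le\E\,(U_1^s-1)/s\le B+o(1).
\]
A union bound gives $\PP(U_1\le t)\le t$, so the negative part of $\log U_1$ has mean at most one. Hence, for large $n$ and every $V>1$,
\[
\PP(U_1>V)\le q:=(B+2)/\log V .
\]

Delete row $n$ and fix two columns $j\ne k$. Condition on the red points and on the other $n-2$ columns. Let $Y$ be the conditional probability that one further random column is assigned to row $1$. Let $Y'\le Y$ be the conditional probability that this happens through an edge of rank greater than $V$. By symmetry, $\E Y'\le q/(n-1)$.

Given the red points, the columns are independent and identically distributed. Lemma~\ref{Ltree}, applied to the transposed matrix of size $n-1$, shows that $Y$ is one coordinate of a uniform probability vector of length $n-1$. So $\E Y^3=6/[(n-1)n(n+1)]$.

If $e_1=\{j,k\}$, then row $1$ is assigned to $j$ when column $k$ is deleted, and to $k$ when column $j$ is deleted. Under our conditioning, the first event depends only on column $j$ and the second only on column $k$. Therefore
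\[
\PP\big(e_1=\{j,k\},\ U(r_1,b_j)>V\big)\le\E YY'\le(\E Y^3\,\E Y')^{1/2}.
\]
Summing over ordered pairs, we see that both edges selected by row $1$ have rank at most $V$, except with probability $\sqrt{6q}$.

Let $0<\eta<1$. Call a point $x\in\R^d$ \emph{good} for $\{j,k\}$ if $U(x,b_j)$ and $U(x,b_k)$ both lie in $[1/V,V]$. For $d=2$ we also require all angles of the triangle $xb_jb_k$ to have sine at least $\eta$. For $d=1$ we also require $U(b_j,b_k)\ge\eta$.

The probability that some edge at $r_1$ has rank below $1/V$ is at most $1/V$. Consider next the pairs $\{j,k\}$ for which $r_1$ meets the rank conditions but not the additional requirement. By scaling, their mean number tends to zero with $\eta$, uniformly in $n$. Given $\varepsilon>0$, we can thus choose $V$ and then $\eta$, depending only on $B$ and $\varepsilon$, so that for large $n$
\begin{equation}\label{good}
\PP(r_1\text{ is not good for }e_1)\le\varepsilon .
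\end{equation}

\emph{Step 2: most of the conductance comes from good points.} The density $f$ in~\eqref{kappa} is an integral over the position of the red point. Split it into good and bad positions for $\{j,k\}$, and write accordingly $\kappa_{jk}=\kappa^{\rm g}_{jk}+\kappa^{\rm b}_{jk}$. Let $\kappa_j^{\rm g}$ and $\kappa_j^{\rm b}$ be the sums over $k$.

The change of variables leading to~\eqref{joint} can be made at fixed red positions. Hence, given the blue points, $v^*$ and the labeled tree, the point $r_i$ is bad for $e_i$ with probability $\kappa^{\rm b}_{e_i}/\kappa_{e_i}$. By~\eqref{kirch} and~\eqref{good},
\[
\E\sum_j\frac{\kappa_j^{\rm b}}{\kappa_j}\le\E\sum_j\sum_{k\ne j}\one\{jk\in T\}\frac{\kappa^{\rm b}_{jk}}{\kappa_{jk}}\le2n\varepsilon .
\]
So $\kappa_J\le2\kappa_J^{\rm g}$ with probability at least $1-4\varepsilon$. It remains to bound $\E\,n\kappa_J^{\rm g}$ in terms of $V$, $\eta$ and $B$ alone.

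\emph{Step 3: the good conductance is bounded.} Multiply all lengths by $n^{1/d}$, so that $U(x,y)=\omega|x-y|^d$. For blue points at $0$ and $z$, put
\[
U=\omega|x|^d,\qquad U'=\omega|x-z|^d,\qquad\Delta(x)=(U'^s-U^s)/s .
\]
Consider the image under $\Delta$ of Lebesgue measure on the good points $x\in\R^d$. Let $h(z)$ be the essential supremum of its density.

Dropping the indicator in~\eqref{kappa} bounds $n\kappa^{\rm g}_{jk}$ by a value of this density convolved with the law of $\xi_{1k}-\xi_{1j}$. So $n\kappa_{jk}^{\rm g}\le h(b_k-b_j)$. The blue points now have unit density, and therefore
\[
\E\,n\kappa_J^{\rm g}\le\int_{\R^d}h(z)\,\dd z .
\]

Let $d\ge2$, and write $\ell=|z|$, $\rho=|x|$ and $\rho'=|x-z|$. By symmetry we may restrict to $\rho'\le\rho$, at the price of a factor $2$. Let $\theta$ be the cosine of the angle between $x$ and $z$. In the variables $(U,\theta)$, Lebesgue measure becomes $\gamma(\theta)\,\dd U\,\dd\theta$, where $\gamma$ is the probability density on $(-1,1)$ proportional to $(1-\theta^2)^{(d-3)/2}$.

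Since $\rho'^2=\rho^2+\ell^2-2\rho\ell\theta$, the condition $\rho'\le\rho$ reads $\theta\ge\ell/(2\rho)$. At fixed $U$ the function $\Delta$ is monotone in $\theta$, and at good points with $\rho'\le\rho$ we have
\[
\Big|\frac{\partial\Delta}{\partial\theta}\Big|=d\,U'^s\,\frac{\rho\ell}{\rho'^2}\ge d\,V^{-s}\,\frac\ell\rho .
\]
For $d\ge3$ the density $\gamma$ is nonincreasing on $[0,1)$. Extending it by zero, we get
\[
h(z)\le2V^s\int_0^V\gamma\Big(\frac\ell{2\rho}\Big)\frac{\rho}{\ell\,d}\,\dd U .
\]
At fixed $U$, the integral over $z$ is
\[
\omega\rho\int_0^{2\rho}\ell^{d-2}\gamma\Big(\frac\ell{2\rho}\Big)\dd\ell=U\,2^{d-1}\int_0^1\theta^{d-2}\gamma(\theta)\,\dd\theta=U .
\]
The last equality follows from the substitution $\theta=\cos(\psi/2)$, since the normalization of $\gamma$ is $\int_0^\pi\sin^{d-2}\psi\,\dd\psi$. Hence $\int h\le V^{2+s}\le V^{2+B}$ for all $d\ge3$.

For $d=2$, at the good points considered, $\gamma(\theta)\le1/(\pi\eta)\le\gamma(\ell/(2\rho))/\eta$. The same computation gives $\int h\le V^{2+B}/\eta$.

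For $d=1$, the function $\Delta$ is monotone on each of the three intervals cut out by the blue points. Between them, $|\Delta'|=2(U^{s-1}+U'^{s-1})$. Outside, $|\Delta'|=2|U^{s-1}-U'^{s-1}|$, and goodness gives $|U-U'|\ge\eta$. Since $s\le1/2$, in both cases $|\Delta'|\ge\eta/V^2$ at good points. Thus $h\le3V^2/\eta$, and $h$ vanishes for $|z|>V$. This proves the claim.
\end{proof}

\subsection{Passing to the limit}

Fix $d$ and $p$, with $d\ge3$ or $p<d/2$. Choose $B\ge1$ such that
\begin{equation}\label{Bchoice}
s\le B,\qquad2\beta\le B,\qquad\beta<1+Bs .
\end{equation}
By~\eqref{beta}, the first assumption in~\eqref{hyp} holds for all large $n$. Fix $\varepsilon>0$ and let $N'=\lfloor(1+\varepsilon)N\rfloor$. Again by~\eqref{beta},
\[
\sum_{N<n\le N'}(a_{n-1}-a_n)=a_N-a_{N'}\sim\sum_{N<n\le N'}\frac{\beta s}{n}(\omega n)^{-s}.
\]
So, for large $N$, the second assumption holds for at least one $n\in(N,N']$. For this $n$, inequality~\eqref{mono} and the Proposition give
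\[
\frac{F_N}N\ge\frac{F_{n-1}}{n-1}\ge\big(2\beta+c_Bs+o(1)\big)(1+\varepsilon)^{-s}(\omega N)^{-s}.
\]
Let $N\to\infty$ and then $\varepsilon\to0$. We obtain
\begin{equation}\label{final}
\liminf_{N\to\infty}\frac{F_N}{A_N}\ge2+\frac{c_B}{\beta}\,s ,
\end{equation}
which completes the proof of Theorem~\ref{T1}.

\subsection{Uniformity in the dimension and in the exponent}

For Theorem~\ref{T2} we need a single $B$ that satisfies~\eqref{Bchoice} whenever $s\le1/4$. Talagrand's estimate $\beta(d,1)\le1+O(d^{-1}\log d)$~\cite{Tal} misses this by a logarithm. A crude analysis of the greedy, or stable, matching~\cite{HPPS} is enough. We use it only as a tool and do not optimize it.

\begin{lemma}\label{Lgreedy}
If $s\le1/4$, then $\beta\le2^s/(1-3s)\le1+16s$.
\end{lemma}

\begin{proof}
Replace the two samples by independent Poisson processes of intensity $N$, and allow the excess points of one color to remain unmatched. In the natural coupling, $O(\sqrt N)$ points are affected on average. The average cost therefore changes by $O(\sqrt N)=o(N^{1-s})$.

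Scan the red--blue pairs in order of increasing distance, and match a pair if both its points are still free. Stop at distance $\rho\le\sqrt d$, and put $V=N\omega\rho^d$.

Adding one point changes the set of free points by exactly one element. Indeed, this is true at the start. The two runs can act differently only on a pair that contains the exceptional element, and then the other point of the pair becomes the exceptional element.

Let $g(x)$ be the probability that a point added at $x$ remains free; it is the same for both colors. Let $Y_x$ be the number of free blue points within distance $\rho$ of $x$. By Mecke's formula, its mean is $m(x)=N\int_{|y-x|\le\rho}g(y)\,\dd y$. A red point added at $x$ can remain free only if $Y_x=0$. So $g(x)m(x)^2\le\Var Y_x$, by Chebyshev's inequality.

Let $D_zY_x$ be the change in $Y_x$ when a point is added at $z$. The Poincar\'e inequality for Poisson processes~\cite{Last} bounds $\Var Y_x$ by $N\int\E(D_zY_x)^2\,\dd z$, summed over the two colors. The one-element property gives $\int(D_zY_x)^2\,\dd x\le\omega\rho^d$. Therefore
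\begin{equation}\label{var}
\int g(x)\,m(x)^2\,\dd x\le2V .
\end{equation}

Put $\bar g=\int g$. Partition the cube into equal subcubes of diameter at most $\rho$ and of volume comparable to $\rho^d$. The Cauchy--Schwarz inequality over the subcubes gives $\int gm\ge c_dV\bar g^2$, with $c_d>0$. On the other hand $(\int gm)^2\le2V\bar g$ by~\eqref{var}. Hence $\bar g\le C_dV^{-1/3}$, uniformly in $N$.

Inequality~\eqref{var} also holds on the unit torus for $\rho<1/2$. There $g$ is constant and $m=gV$, so $g\le(2/V)^{1/3}$. Now fix $V$ and delete the points within distance $\rho$ of the boundary of the cube. There are $o(N)$ of them on average, and after their deletion the runs on the cube and on the torus coincide. By the one-element property, $\limsup_N\bar g\le(2/V)^{1/3}$ on the cube as well.

Finally, run the scan to the end. On average at most $N\bar g$ matched edges are longer than $\rho$. The bound $\bar g\le\min\{1,C_dV^{-1/3}\}$ allows us to pass to the upper limit under the integral sign, and we obtain
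\[
\beta\le\int_0^\infty sV^{s-1}\min\{1,(2/V)^{1/3}\}\,\dd V=\frac{2^s}{1-3s}.
\]
This function is convex in $s$, equals $1$ at $s=0$, and is less than $5$ at $s=1/4$.
\end{proof}

Thus $B=17$ satisfies~\eqref{Bchoice} whenever $s\le1/4$, and in that range $\beta\le5$. Inequality~\eqref{final} gives the lower bound of Theorem~\ref{T2}, with $c=c_{17}/5$.

\section{Conclusions}

For uniform points in the cube and weights $|x-y|^p$, the doubling law of~\cite{source} holds exactly when $d\le2$ and $p\ge d/2$. These are the cases in which $A_N/N^{1-p/d}$ diverges. In all other cases no choice of tour achieves the factor $2$. The obstruction is already present for the 2-factor, so it comes from the rule that an edge may not be used twice.

For $p\le d/4$ the relative excess is of order $p/d$, with absolute constants. In this range the tour obtained by merging paths, which is computed in polynomial time, has an asymptotic average excess over $2A_N$ within a constant factor of the smallest possible.

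We have not computed the constant $c$. For $p>d/4$ we have shown that the excess is positive wherever the law fails, but we have not determined how it depends on $p$ and $d$.

\end{document}
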